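# Efficient Estimation of the Transformation Function in Heteroscedastic Transformation Models under Minimal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $h(Y)=g(X)+\sigma(X)\varepsilon$ is studied for a $d$-dimensional covariate, with $h$, $g$, $\sigma$ and the error distribution all unknown. A rank-based estimator of $h$ is constructed. It converges at the parametric rate on every compact set and in every dimension, as soon as $g$ and $\sigma$ have Hölder smoothness above $d/4$. Under a tail condition on the errors it is asymptotically efficient as a process. Below smoothness $d/4$ no estimator attains the parametric rate throughout the model, even if the errors are known to be normal.

## 1 Introduction

Let $Y$ be a real response and $X$ a $d$-dimensional covariate. The heteroscedastic transformation model postulates
$$h(Y)=g(X)+\sigma(X)\varepsilon\tag{1.1}$$
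for an increasing function $h$ and an error $\varepsilon$ independent of $X$. No component is given a parametric form here.

Parametric transformations go back to Box and Cox (1964). Linton et al. (2008) combined them with a nonparametric $g$, and Neumeyer et al. (2016) added a nonparametric $\sigma$. For constant $\sigma$, root-$n$ estimators of a nonparametric $h$ are due to Horowitz (1996), Chiappori et al. (2015) and Colling and Van Keilegom (2019). Kloodt (2020a) identified the full model (1.1).

The strongest estimation result for (1.1) that I know of in the literature is Theorem 3.5 of Kloodt (2020b). It gives weak convergence at rate $n^{-1/2}$ when $d=1$, on compact subsets of $(y_0,\infty)$, where $y_0$ is the singular point of a differential equation for $h$. For general $d$ the rate is nonparametric, and on general compact sets it is slower than $n^{-1/4}$. The bandwidth conditions require more than $d/2+3$ derivatives of the joint density. Optimality is not addressed.

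This article improves that theorem in three ways.

1. The rate $n^{-1/2}$ is obtained on all compact sets and for all $d$.
2. Under a tail condition, the limit process is the best possible one in the sense of the convolution theorem.
3. The functions $g$ and $\sigma$ need only smoothness $\beta>d/4$, and $d/4$ cannot be lowered. Neither $h$ nor the density of $X$ has to be differentiable.

Several tools are borrowed. The passage to ranks follows Colling and Van Keilegom (2019). Second-order expansion around a pilot, with its threshold $d/4$, is classical for integral functionals (Birgé and Massart, 1995). The use of two independent undersmoothed fits comes from Newey and Robins (2018); see also McClean et al. (2024). Weights that balance variance against worst-case bias appear in Donoho (1994) and Hirshberg and Wager (2021). The lower bound adapts the clustering argument used for variance estimation by Shen et al. (2020); see also Aronow and Lopatto (2026). The steps specific to (1.1) are the inversion of the linearised model and the description of its tangent space.

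Section 2 defines the estimator and Section 3 states the results. Section 4 concludes, and the appendices contain the assumptions and proofs.

## 2 The Estimator

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $X\in[0,1]^d$. Write $F$, $f$ and $Q=F^{-1}$ for the distribution function, density and quantile function of $\varepsilon$, and put $a=-g/\sigma$, $b=1/\sigma$. The affine indeterminacy of $h$ and $\varepsilon$ is removed by
$$h(y_a)=0,\quad h(y_b)=1,\quad Q(1/3)=0,\quad Q(2/3)=1\tag{2.1}$$
for given $y_a<y_b$. For functions $\xi(x,y)$ and $\bar h(y)$ define
$$\Delta_{\bar h}\xi(x,y)=\xi(x,y)-(1-\bar h(y))\xi(x,y_a)-\bar h(y)\xi(x,y_b).$$
The function $p(x,y)=P(Y\le y\mid X=x)$ satisfies $Q(p(x,y))=a(x)+b(x)h(y)$. Hence
$$\Delta_hQ(p)=0.\tag{2.2}$$
The estimator is based on this identity, which involves no derivatives and has no singular point.

Put $\kappa=\exp\sqrt{\log n}$ and $\delta=n^{-1/6}\kappa^{-3}$. Note that $\kappa$ grows faster than every power of $\log n$ and more slowly than every positive power of $n$. Let $\eta>0$ be a trimming level. Split the sample into parts $\mathcal S_0,\dots,\mathcal S_3$ of size $\lfloor n/\log n\rfloor$ and the remainder $\mathcal S_4$. The average over $\mathcal S_j$ is denoted by $\mathbb P_j$.

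### 2.1 Estimation of Functions of $p$

Given $m$, divide $[0,1]^d$ into $\lceil(n/m)^{1/d}\rceil^d$ equal cubic cells. In each cell regress $1\{Y_i\le y\}$ by least squares on the polynomials of degree at most $\lfloor d/4\rfloor$. Let $\tilde p$ be the fit from $\mathcal S_0$ with $m=\delta^{-2}$. Let $\hat p_1,\hat p_2$ be the fits from $\mathcal S_1,\mathcal S_2$ with $m=\kappa^4$.

For a further observation $(X,Y)$ and a smooth function $q$, a proxy for $q(p(X,y))$ is
$$\xi_q(X,y)=q(\tilde p)+q'(\tilde p)D_0+\tfrac12q''(\tilde p)(D_0D_1+D_0D_2-D_1D_2).$$
Here $D_0=1\{Y\le y\}-\tilde p$ and $D_j=\hat p_j-\tilde p$ for $j=1,2$, all evaluated at $(X,y)$.

Call the responses in $\mathcal S_0$ *grid points* and the numbers $1/n,\dots,(n-1)/n$ *levels*. For a level $\tau$ let $\tilde y_\tau(x)=\min\{y:\tilde p(x,y)\ge\tau\}$. Define three intervals:

- $\mathcal Y_1$ is the convex hull of the grid points $y$ with $\tilde p(x,y)\in[\eta,1-\eta]$ for all $x$.
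- $\mathcal T$ is the convex hull of the levels $\tau$ with $\tilde y_\tau(x)\in\mathcal Y_1$ for all $x$.
- $\mathcal Y_2$ is the convex hull of the grid points $y\in\mathcal Y_1$ with $\tilde p(x,y)\in\mathcal T$ for all $x$.

Identity (2.2) will be averaged along curves. A *probe* $\pi=(A,y_\pi)$ consists of a dyadic cube $A$ of side at least $1/\log n$ and a curve $y_\pi(x)$. The curve is either constant and equal to a grid point, or one of the $\tilde y_\tau$. Let $\Pi_j$ be the finite set of probes whose curves take values in $\mathcal Y_j$. Write $\xi[\pi]=1_A(X)\xi(X,y_\pi(X))$ and
$$\hat R_j(\bar h,q)(\pi)=\mathbb P_j(\Delta_{\bar h}\xi_q)[\pi],\qquad j=3,4.$$

### 2.2 Preliminary Estimation of $h$ and $Q$

For $M\in\mathbb N$ let $\mathcal Q_M$ consist of all $q\in C^3[\eta/2,1-\eta/2]$ with $q(1/3)=0$, $q(2/3)=1$, $q'>0$ and
$$\max\{1/q'(t),\,q'(t),\,|q''(t)|,\,|q'''(t)|\}\le(t(1-t))^{-M}.$$
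With $\hat F$ the empirical distribution function of the grid points, put for $H\in\mathcal Q_M$
$$h_H(y)=\frac{H(\hat F(y))-H(\hat F(y_a))}{H(\hat F(y_b))-H(\hat F(y_a))}.$$
Take the smallest $M$ for which some $(H,q)\in\mathcal Q_M^2$ satisfies
$$\max_{\pi\in\Pi_1}|\hat R_3(h_H,q)(\pi)|<\kappa n^{-1/2}.\tag{2.3}$$
Choose the first such pair from a fixed dense sequence in $\mathcal Q_M^2$, and set $(\tilde h,\tilde Q)=(h_H,q)$.

### 2.3 Combining the Components

Let $\mathcal C$ be the space of pairs $(u,w)$ of continuous functions on $\mathbb R$ that vanish at $0$ and $1$. Let $\mathcal C_1$ contain the pairs whose components are 1-Lipschitz. The functions $u$ and $w$ stand for possible errors in $\tilde h$ and $\tilde Q$. With $\tilde b(x)=\tilde Q(\tilde p(x,y_b))-\tilde Q(\tilde p(x,y_a))$, define
$$\tilde L(u,w)(\pi)=\mathbb P_3\big(\Delta_{\tilde h}\{w(\tilde Q(\tilde p))\}-\tilde b\,u(\tilde h)\big)[\pi],\qquad \tilde\psi_\pi=\big(\Delta_{\tilde h}\{\tilde Q'(\tilde p)D_0\}\big)[\pi].$$
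For weights $\nu\in\mathbb R^{\Pi_2}$ write $\tilde\psi_\nu=\sum_\pi\nu_\pi\tilde\psi_\pi$. For $y\in\mathcal Y_2$ let $\hat\nu_y$ be the minimiser of least Euclidean norm of the convex criterion
$$\Gamma_y(\nu)=\mathbb P_3\tilde\psi_\nu^2+\frac{\|\nu\|_1^2}{\kappa^2}+\frac1{(\kappa\delta)^2}\sup_{(u,w)\in\mathcal C_1}\big|\langle\nu,\tilde L(u,w)\rangle-u(\tilde h(y))\big|^2.$$
The final estimator is
$$\hat h(y)=\tilde h(y)-\langle\hat\nu_y,\hat R_4(\tilde h,\tilde Q)\rangle.\tag{2.4}$$
It is set to zero wherever it is undefined. The construction does not use $\beta$.

## 3 Asymptotic Results

The assumptions are listed in Appendix A. Two settings are treated.

- **Setting I:** (A1)–(A4) hold and $\eta=1/\log n$.
- **Setting II:** only (A1)–(A3) hold and $\eta$ is a sufficiently small constant.

The responses enter (2.4) only through the ordering of $Y_1,\dots,Y_n,y_a,y_b,y$. The lemmas are therefore stated for $h=\mathrm{id}$, so that $Y$ coincides with $Z=h(Y)$, $y_a=0$ and $y_b=1$. Put $\Delta=\Delta_{\mathrm{id}}$ and $V_0(X,z)=1\{Z\le z\}-p(X,z)$.

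The operator $P$ integrates over a new observation with the data held fixed, and $\|\cdot\|_2$ is the $L^2(P)$ norm. A set used as a subscript of a norm indicates the supremum over that set. The symbol $O^*(r_n)$ means $O_P(r_n\log^Cn)$ for some constant $C$.

An *ideal probe* $\iota=(A,\zeta)$ consists of a dyadic cube and a curve $\zeta(x)=z$ or $\zeta(x)=g(x)+\sigma(x)e$, with $z,e\in\mathbb R$. Those with side at least $2^{-k}$ and $|z|\le k$ or $|e|\le k$ form a finite disjoint union $\mathcal I_k$ of compact intervals. Define
$$\Phi_{u,w}(x,z)=w(a(x)+b(x)z)-b(x)u(z),$$
$$L(u,w)(\iota)=P(\Delta\Phi_{u,w})[\iota],\qquad\psi_\iota=(\Delta\{Q'(p)V_0\})[\iota].$$
For a signed measure $\nu$ put $\psi_\nu=\int\psi_\iota\,d\nu(\iota)$. Each probe $\pi$ is assigned the ideal probe $(A,\zeta_\pi)$ with $z=y_\pi$ or $e=Q(\tau)$. The symbols $L(u,w)(\pi)$ and $\psi_\pi$ refer to this ideal probe.

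**Lemma 3.1.** *In both settings $\sup_{\mathcal Y_1}|y|=O^*(1)$, and $\tilde p-p$ and $y_\pi-\zeta_\pi$ are $O^*(\delta)$ uniformly over $x$, $y\in\mathcal Y_1$ and $\pi\in\Pi_1$. A given compact set lies in $\mathcal Y_2$ and in $Q(\mathcal T)$ with probability tending to one, provided in Setting II that $\eta$ is small enough. For fixed $M$ and $j=3,4$, uniformly in $H,q\in\mathcal Q_M$ and $\pi\in\Pi_1$,*
$$\begin{aligned}\hat R_j(h_H,q)(\pi)&=\mathbb P_j\big(\Delta_{h_H}\{q(p)+q'(p)V_0\}\big)[\pi]+O^*(n^{-1/2}\kappa^{-2})\\&=P(\Delta_{h_H}q(p))[\pi]+O^*(n^{-1/2}).\end{aligned}$$

The next lemma inverts $L$ without loss of derivatives. Let $\mathcal N_z$ be the set of finite signed measures $\nu$, each supported in some $\mathcal I_k$, such that $\int L(u,w)\,d\nu=u(z)$ for all $(u,w)\in\mathcal C$.

**Lemma 3.2.** *Assume (A1)–(A3).*

*(a) There are a dyadic cube $A_+$ and constants $k_0,r_1,C$ with the following property. Let $J\supset[-r_1,r_1]$ be a compact interval and $I=\{z:a+bz\in J\text{ on }A_+\}$. Then for all $(u,w)\in\mathcal C$,*
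$$\|u\|_I+\|w\|_J\le C|J|^C\sup|L(u,w)(\iota)|.$$
*The supremum is over the ideal probes of side at least $2^{-k_0}$ with $\zeta\in I$ and $a+b\zeta\in J$ on their cube.*

*(b) For each compact interval $K$ there are $k$, $C$ and $\gamma>0$ with the following property. For $z,z'\in K$ there are measures $\nu_z\in\mathcal N_z$ and $\mu_{z,z'}$ on $\mathcal I_k$, of total variation at most $C$, such that*
$$\int L(u,w)\,d\mu_{z,z'}=u(z)-u(z')\ \text{ on }\mathcal C,\qquad\|\psi_{\mu_{z,z'}}\|_2\le C|z-z'|^\gamma.$$

**Lemma 3.3.** *In both settings there is a random pair $(u^*,w^*)\in\mathcal C$ with Lipschitz constants $O^*(\kappa n^{-1/3})$ such that, uniformly in $z\in\mathcal Y_2$, $\pi,\pi'\in\Pi_2$ and $(u,w)\in\mathcal C_1$,*
$$\tilde h(z)-z=u^*(z)+O^*(n^{-2/3}),\tag{3.1}$$
$$\hat R_4(\tilde h,\tilde Q)(\pi)=L(u^*,w^*)(\pi)+\mathbb P_4\psi_\pi+O^*(n^{-1/2}\kappa^{-2}),\tag{3.2}$$
$$(\tilde L-L)(u,w)(\pi)=O^*(\delta),\qquad\mathbb P_3\tilde\psi_\pi\tilde\psi_{\pi'}-P\psi_\pi\psi_{\pi'}=O^*(\delta).\tag{3.3}$$

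Let $\psi_z^*$ be the element of least norm in the $L^2(P)$ closure of $\{-\psi_\nu:\nu\in\mathcal N_z\}$. Consider the submodels
$$h_t=h+t\,u\circ h,\quad F_t=F\circ(\mathrm{id}-tw),\quad a_t=a+ta_1,\quad b_t=b+tb_1.\tag{3.4}$$
Here $(u,w)\in\mathcal C$, the functions $u,w,a_1,b_1$ are infinitely differentiable, and $u'',w''$ have compact support. For small $|t|$ these submodels preserve (2.1) and (A1)–(A4). The next lemma says that $\psi_z^*$ is the efficient influence function.

**Lemma 3.4.** *Assume (A1)–(A4). The submodels (3.4) are differentiable in quadratic mean. Their scores $s$ form a linear space and satisfy*
$$P\psi_\iota s=-L(u,w)(\iota),\qquad P\psi_z^*s=u(z).\tag{3.5}$$
*Every $\psi_z^*$ belongs to the closure of this space.*

The lemmas are proved in Appendix C. The main result is stated for general $h$. An estimator $\check h$ is called *regular* if $\sqrt n(\check h-h_{t/\sqrt n})$ has one and the same tight weak limit under the parameters $t/\sqrt n$ of all submodels (3.4).

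**Theorem 3.5.** *Let $d\ge1$, $\beta>d/4$, and let $\mathcal K\subset\mathbb R$ be compact.*

*(i) In Setting I, for every $y$,*
$$\hat h(y)-h(y)=\frac1n\sum_{i=1}^n\psi^*_{h(y)}(X_i,h(Y_i))+o_P(n^{-1/2}).$$
*The process $\sqrt n(\hat h-h)$ converges weakly in $\ell^\infty(\mathcal K)$ to a continuous centred Gaussian process $\mathbb G$ with covariance $P\psi^*_{h(y)}\psi^*_{h(y')}$. The estimator $\hat h$ is regular. It is also efficient: the limit of every regular estimator is distributed as $\mathbb G$ plus an independent process.*

*(ii) In Setting I, and in Setting II with $\eta$ below a positive constant depending on $\mathcal K$ and $P$, the process $\sqrt n(\hat h-h)$ is asymptotically tight in $\ell^\infty(\mathcal K)$. In particular $\|\hat h-h\|_{\mathcal K}=O_P(n^{-1/2})$. For $y\in\mathcal K\setminus\{y_a,y_b\}$,*
$$\frac{\sqrt n(\hat h(y)-h(y))}{(\mathbb P_3\tilde\psi_{\hat\nu_y}^2)^{1/2}}\overset{\mathcal D}{\to}\mathcal N(0,1).$$

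The smoothness requirement on $g$ and $\sigma$ is sharp up to its endpoint.

**Theorem 3.6.** *Let $0<\beta<d/4$ and $y\notin\{y_a,y_b\}$. Let $X$ be uniform and $\varepsilon$ normal. For every sequence of estimators $\check h_n(y)$ there are an infinitely differentiable $h$ satisfying (A1) and (2.1), and $g,\sigma\in C^\beta$ with $\sigma>0$ and $1,g,\sigma$ linearly independent, for which $\check h_n(y)-h(y)$ is not $O_P(n^{-1/2})$.*

Both theorems are proved in Appendix B.

**Remark 3.7.** Kloodt (2020b) normalises $h$ at the unknown point $y_0$. The two-point constraint in (2.1) is taken from Remark 2.3 of Kloodt (2020a). The two versions of $h$ differ by an affine map. When Kloodt's Theorem 3.5(i) also applies, comparing the estimators at two points of $(y_0,\infty)$ determines this map at rate $n^{-1/2}$. The parametric rate on all compact sets then carries over to that normalisation.

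## 4 Conclusion

The transformation in (1.1) can be estimated efficiently on all compact sets and in all dimensions, and $d/4$ is the critical smoothness of $g$ and $\sigma$. The case $\beta=d/4$ is not settled here, nor is efficiency without the tail condition (A4). The tuning sequences were chosen for the asymptotic analysis, and no claim is made about performance at realistic sample sizes.

## A Assumptions

Let $C^\beta$ be the Banach space of functions on $[0,1]^d$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Put $\ell=-f'/f$.

**(A1)** Model (1.1) holds with an increasing bijection $h$ of $\mathbb R$. The covariate has a density on $[0,1]^d$ that is bounded and bounded away from zero.

**(A2)** $g,\sigma\in C^\beta$ for some $\beta>d/4$, $\sigma>0$, and $1,g,\sigma$ are linearly independent.

**(A3)** $f>0$, and $F$ has bounded continuous derivatives up to order $\max\{3,\lfloor d/4\rfloor+1\}$.

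**(A4)** There are $\alpha,C>0$ such that, for all large $|e|$,
$$0<|\ell(e)|\le\exp(C|e|^{\alpha/3}),\qquad|\ell'(e)|\le\ell(e)^2/(1+\alpha).$$

Linear independence is also implicit in Kloodt (2020b). There $\sigma$ is not constant, and the normalisation forces $c_0=0$ in any relation $g=c_0+c_1\sigma$, which his condition (B5) then excludes. Condition (A4) is of von Mises type and has no counterpart there. It holds for normal, logistic, Gumbel and all Student errors.

Without loss of generality $\beta\le\lfloor d/4\rfloor+1$. Constants $c,C>0$ may change from line to line.

## B Proof of the Main Results

### B.1 Proof of Theorem 3.5

Take $h=\mathrm{id}$ and enlarge $\mathcal K$ to an interval.

**Size of the criterion.** On a fixed compact set the gaps between grid points are $O^*(1/n)$. By Lemma 3.1, a measure $\nu$ on $\mathcal I_k$ can thus be moved by a distance $O^*(1/n)$ to a vector $\nu^n\in\mathbb R^{\Pi_2}$. On $\mathcal I_k$ the map $\iota\mapsto\psi_\iota$ is $\frac12$-Hölder into $L^2(P)$, and $L(u,w)$ is Lipschitz uniformly over $\mathcal C_1$. Hence (3.1) and (3.3) give
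$$\Gamma_z(\nu^n)=\|\psi_\nu\|_2^2+O^*(\kappa^{-2}),\tag{B.1}$$
uniformly over $z\in\mathcal K$ and over $\nu\in\mathcal N_z$ on $\mathcal I_k$ with total variation at most a constant. By Lemma 3.2(b), $m_z^2:=\Gamma_z(\hat\nu_z)\le C$ on $\mathcal K$ with probability tending to one.

**Linear expansion.** This bound and (3.3) imply, uniformly on $\mathcal K$,
$$\|\hat\nu_z\|_1\le C\kappa,\qquad\sup_{\mathcal C_1}|\langle\hat\nu_z,L(u,w)\rangle-u(z)|=O^*(\kappa\delta).\tag{B.2}$$
Insert (3.1) and (3.2) into (2.4), and apply (B.2) to $(u^*,w^*)$. Since $\kappa\delta\cdot\kappa n^{-1/3}=n^{-1/2}\kappa^{-1}$,
$$\hat h(z)-z=-\mathbb P_4\psi_{\hat\nu_z}+O^*(n^{-1/2}\kappa^{-1})\tag{B.3}$$
uniformly on $\mathcal K$. The functions $\psi_{\hat\nu_z}$ are centred, bounded by $O^*(\kappa)$, and determined by $\mathcal S_0,\dots,\mathcal S_3$.

**Tightness.** The square root of the criterion is a seminorm in the pair formed by $\nu$ and the target functional $(u,w)\mapsto u(\tilde h(z))$. As in (B.1), the pair formed by $\mu=\mu^n_{z,z'}$ and the difference of the targets at $z$ and $z'$ has seminorm at most
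$$\omega=C|z-z'|^\gamma+O^*(\kappa^{-1}).$$
Therefore $|m_z-m_{z'}|\le\omega$ and $\Gamma_z(\hat\nu_{z'}+\mu)^{1/2}\le m_z+2\omega$.

The first term of $\Gamma_z$ is quadratic and the others are convex. Evaluating $\Gamma_z$ at the midpoint of $\nu$ and $\hat\nu_z$ thus gives $\mathbb P_3\tilde\psi^2_{\nu-\hat\nu_z}\le2(\Gamma_z(\nu)-m_z^2)$. With $\nu=\hat\nu_{z'}+\mu$ this yields
$$(\mathbb P_3\tilde\psi^2_{\hat\nu_z-\hat\nu_{z'}})^{1/2}\le\omega+(8\omega(m_z+\omega))^{1/2}.$$
By (3.3) and (B.2), with probability tending to one,
$$\|\psi_{\hat\nu_z}-\psi_{\hat\nu_{z'}}\|_2\le C|z-z'|^{\gamma/2}+\kappa^{-1/3}\quad\text{for all }z,z'\in\mathcal K.$$

Consider $N$ functions bounded by $B$ and with $L^2$ norms at most $v$. The expected maximum of their empirical process is at most $C\{v\sqrt{\log(1+N)}+Bn^{-1/2}\log(1+N)\}$ (van der Vaart, 1998, Lemma 19.33). Apply this, given $\mathcal S_0,\dots,\mathcal S_3$, along the dyadic grids of $\mathcal K$, from mesh $2^{-l_0}$ down to the mesh $2^{-l}$ with $2^{-l\gamma/2}\asymp\kappa^{-1/3}$. The last link involves polynomially many functions, because $\tilde h$, and hence $\hat\nu_z$, takes at most $n$ values. The total is at most
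$$C\sum_{l\ge l_0}2^{-l\gamma/2}\sqrt l+o_P(1).$$
This proves asymptotic equicontinuity, and tightness follows.

**Studentisation.** For $z\notin\{0,1\}$ choose $u\in C_c^\infty$ with $u(0)=u(1)=0\ne u(z)$. The function $s=u'(Z)-\ell(\varepsilon)b(X)u(Z)$ is bounded and $E[s1\{Z\le t\}\mid X]=f(a+bt)\,b\,u(t)$. So $P\psi_\iota s=-L(u,0)(\iota)$, without using (A4).

By (B.2), $P\psi_{\hat\nu_z}s\to-u(z)$ in probability. Hence $\|\psi_{\hat\nu_z}\|_2$ stays away from zero. Lindeberg's theorem applied conditionally in (B.3), together with (3.3) and $|\mathcal S_4|/n\to1$, completes (ii).

**Efficiency.** In Setting I, (B.1) applies to every fixed $\nu\in\mathcal N_z$. Thus $\|\psi_{\hat\nu_z}\|_2\le\|\psi_z^*\|_2+o_P(1)$. For every score $s$ of (3.4), (B.2) and (3.5) give $-P\psi_{\hat\nu_z}s\to P\psi_z^*s$. By the last assertion of Lemma 3.4 this extends to $s=\psi_z^*$. Expanding the square gives
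$$\|\psi_{\hat\nu_z}+\psi_z^*\|_2=o_P(1).$$
With (B.3), this proves the expansion in (i). With equicontinuity, it proves weak convergence.

Under the parameter $t/\sqrt n$, contiguity preserves tightness. By Le Cam's third lemma and (3.5), the limit is shifted by $tu=\sqrt n(h_{t/\sqrt n}-h)$. So $\hat h$ is regular.

The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) concerns a linear space of scores on which the parameter has a continuous linear derivative. It states that every regular limit is the sum of independent processes, one of them centred Gaussian with the covariance of the gradients that lie in the closed score space. Here the derivative $s\mapsto u|_{\mathcal K}$ is continuous by (3.5) and Lemma 3.2(b). By Lemma 3.4 these gradients are the $\psi_z^*$. ∎

### B.2 Proof of Theorem 3.6

After an affine change of $\varepsilon$, let $F$ be standard normal.

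**Indistinguishable perturbations.** Fix any admissible $(h,a,b)$. Choose $c\in(1/d,1/(4\beta))$ and put $l=n^{-c}$ and $s^2=n^{-1/2}\log n$. Let $\phi\in C_c^\infty((-1,1)^d)$ satisfy $\sum_{j\in\mathbb Z^d}\phi^2(\cdot-j)=1$. With independent random signs $\omega_j$, put $\xi(x)=\sum_j\omega_j\phi(x/l-j)$. Then $\xi$ is bounded, $E\xi(x)=0$, $E\xi(x)^2=1$, and $s\|\xi\|_{C^\beta}\le Csl^{-\beta}\to0$. Define
$$h_s=h+\frac{s^2}2(h^3-h),\quad a_s=a+\frac{s\xi g}2-\frac{s^2bg^3}8,\quad b_s=b+s\xi+\frac{s^2b(4-3g^2)}8.$$
Write $z$ for a value of $h$ and $e=a+bz=b(z-g)$. Use $f'(e)=-ef(e)$ and $(z+g/2)^2(z-g)=z^3-\frac34g^2z-\frac14g^3$. The perturbed conditional distribution function is then
$$F(e)+s\,\xi f(e)(z+g/2)+\frac{s^2}2(1-\xi^2)\,e f(e)(z+g/2)^2+O(s^3).\tag{B.4}$$
The first three $s$-derivatives of its density in $z$ are bounded by a polynomial in $|z|$ times $\exp(-0.4b^2z^2)$. The unperturbed density is at least a constant times $\exp(-0.6b^2z^2)$. So Taylor remainders of likelihood ratios are bounded in $L^2$.

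Condition on the covariates and join two of them if their maximum-norm distance is below $2l$. Different connected components use different signs, so they remain independent after averaging over the signs. Compare this mixture with the unperturbed law.

- For a singleton, both correction terms in (B.4) average to zero. Its $\chi^2$ divergence is at most $Cs^6$.
- For a component of size $k\ge2$, the first-order term averages to zero. Its divergence is at most $C^ks^4$.

Counting spanning trees shows that the expected number of components of size $k$ is at most $\binom nkk^{k-2}(Cl^d)^{k-1}\le n(Cnl^d)^{k-1}$. The squared Hellinger distance between the two laws of the sample is therefore at most
$$Cns^6+Cns^4\sum_{k\ge2}(Cnl^d)^{k-1}\to0.\tag{B.5}$$
On the other hand $\sqrt n|h_s(y)-h(y)|\to\infty$ unless $h(y)=-1$.

**A single bad parameter.** Let $\Theta$ consist of the admissible $(h,a,b)$ with $h'>0$. It is a $G_\delta$ subset of $C^\infty(\mathbb R)\times C^\beta\times C^\beta$, with locally uniform convergence of all derivatives in the first factor. Hence it is a Baire space. By Scheffé's lemma, $\theta\mapsto P_\theta$ is continuous in total variation. So the sets
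$$\Theta_M=\{\theta:P_\theta^n(\sqrt n|\check h_n(y)-h(y)|>M)\le1/4\text{ for all }n\ge M\}$$
are closed.

If the theorem were false, these sets would cover $\Theta$, and one of them would have an interior point. This point can be chosen with $h(y)\ne-1$. For large $n$ all its perturbations lie in $\Theta_M$. The unperturbed law and the mixture would then give probability at least $3/4$ to two disjoint events, which contradicts (B.5). ∎

## C Proof of the Auxiliary Lemmas

Write $\|\cdot\|_f$ for the norm of $L^2(f(e)\,de)$.

**Lemma C.1.** *Assume (A1)–(A4).*

*(a) For each $\alpha'<\alpha$, $e\ell(e)\ge1+\alpha'$ for large $|e|$. Moreover $Q$, and an affine image of $F_Z^{-1}$, belong to $\mathcal Q_{M_0}$ for an $M_0$ independent of $\eta$.*

*(b) For locally absolutely continuous $S$, $\|\ell S\|_f\le C(\|S'\|_f+|S(0)|)$.*

*(c) If $s\in L^2(f)$, $\int sf=0$ and $S(e)=\int_{-\infty}^esf/f(e)$, then $s=S'-\ell S$ and $\|S'\|_f\le C\|s\|_f$.*

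**Proof.** It suffices to treat the right tail. There $\ell>0$, since $\ell$ has no zeros and $f$ is integrable. Also $|(1/\ell)'|\le\theta:=1/(1+\alpha)$. This gives the first claim and $f/\ell\to0$. Integration by parts yields
$$1-F(e)=\frac{f(e)}{\ell(e)}+\int_e^\infty(1/\ell)'f\le\frac{f(e)}{\ell(e)}+\theta(1-F(e)).$$
Hence $|\ell|F(1-F)\le Cf$ on $\mathbb R$, and integration gives $f\ge c(F(1-F))^C$. By Jensen's inequality in each tail, the same bound holds for $f_Z$ and $F_Z$. With (A3), this proves (a).

For large $r$ and $t>r$, integration by parts gives
$$\int_r^t\ell^2S^2f\le(\ell S^2f)(r)+\int_r^t(2\ell SS'+\theta\ell^2S^2)f.$$
Now (b) follows from the Cauchy–Schwarz inequality. In (c), $|\ell S|(e)\le C|\int_e^\infty sf|/(1-F(e))$ for $e\ge0$. Substitute $t=1-F(e)$ and apply Hardy's inequality $\int_0^1(t^{-1}\int_0^tv)^2dt\le4\int_0^1v^2$. ∎

In Setting II, membership in some $\mathcal Q_{M_0}$ follows from (A3) alone.

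### C.1 Proof of Lemma 3.1

**The local fits.** By (A1) and Bernstein's inequality, the following holds with probability tending to one. Every cell contains of order $m/\log n$ points of the subsample used. Its normalised Gram matrix of rescaled monomials has eigenvalues bounded away from zero.

Each fit is then a weighted sum of indicators. The weights reproduce polynomials and are bounded by $C\log n/m$. Condition on the covariates and apply Hoeffding's inequality to the polynomial coefficients, with bracketing in $y$. Uniformly in $(x,y)$, the fit is within $m^{-1/2}\log^2n$ of its conditional mean, outside an event of probability smaller than any power of $1/n$.

This mean is bounded in absolute value by $C\sup_xp(x,y)$, and similarly for $1-p$. Hence on $\mathcal Y_1$,
$$|y|\le C(1+|Q(c\eta)|+|Q(1-c\eta)|)=O^*(1).$$
For $|y|\le\log^Cn$ we have $\|p(\cdot,y)\|_{C^\beta}=O^*(1)$, so the bias is $O^*((m/n)^{\beta/d})$. As $\beta>d/4$, this is $o(\delta)$ for $\tilde p$, and $O(n^{-1/4-\epsilon})$ for $\hat p_1,\hat p_2$ with some $\epsilon>0$.

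Thus $\tilde p-p=O^*(\delta)$, and $p$ and $F_Z$ lie in $[2\eta/3,1-2\eta/3]$ on $\mathcal Y_1$. At $y=\tilde y_\tau(x)$ we have $\tilde p(x,y-)\le\tau\le\tilde p(x,y)$, which gives $y_\pi-\zeta_\pi=O^*(\delta)$. The same bounds show that $\tilde p\to p$ uniformly on $[0,1]^d\times\mathbb R$. Therefore $\mathcal Y_1$, $Q(\mathcal T)$ and $\mathcal Y_2$, in this order, exhaust $\mathbb R$ as $\eta\to0$.

**The expansion.** Put $D=p-\tilde p$ and $V_j=\hat p_j-p$ for $j=1,2$. Since $D_j=D+V_j$ for $j=0,1,2$,
$$\begin{aligned}\xi_q-q(p)-q'(p)V_0={}&\{q(\tilde p)+q'(\tilde p)D+\tfrac12q''(\tilde p)D^2-q(p)\}\\&+V_0\{q'(\tilde p)+q''(\tilde p)D-q'(p)+\tfrac12q''(\tilde p)(V_1+V_2)\}\\&-\tfrac12q''(\tilde p)V_1V_2.\end{aligned}$$
The first line on the right is $O^*(\delta^3)$.

For the other lines, reduce to a finite maximum. The monotone step function $h_H$ is a linear combination of a constant and at most $n$ indicators $1\{\cdot\ge t\}$. Up to a uniform error $O^*(1/n)$, the pair $(q',q'')$ is a linear combination of $(1,0)$ and the pairs $((\cdot-t)_+,1\{\cdot\ge t\})$ with $t\in\{0,1/n,\dots,1\}$. In both cases the absolute sum of the coefficients is $O^*(1)$. It therefore suffices to bound polynomially many averages, selected by $\mathcal S_0$, in which $|q''|\le1$.

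In the second line the bracket is then $O^*(\kappa^{-2})$. The $V_0$ are independent and centred given $\mathcal S_0,\mathcal S_1,\mathcal S_2$ and all covariates. Hoeffding's inequality gives $O^*(n^{-1/2}\kappa^{-2})$.

For the third line, condition on $\mathcal S_0$ and all covariates. The mean of $V_1V_2$ is a product of two biases, hence $O(n^{-1/2-2\epsilon})$. The contributions of the $O(n/\kappa^4)$ cells are independent. Each cell carries a fraction $O(\kappa^4/n)$ of $\mathcal S_j$, and $V_1V_2=O^*(\kappa^{-4})$. So each contribution is $O^*(1/n)$ outside the negligible event above. Truncation at this level and Hoeffding's inequality again give $O^*(n^{-1/2}\kappa^{-2})$.

This proves the first equality. The second follows from the same reduction, applied also to $q$, and Hoeffding's inequality. ∎

### C.2 Proof of Lemma 3.2

**A group of affine maps.** Put $\theta_x(z)=a(x)+b(x)z$. Choose $x_1,x_2,x_3$ such that the points $(g,\sigma)(x_i)$ are not collinear and $\sigma(x_1)\neq\sigma(x_2)$. Let $\mathcal G$ be the group generated by the maps $\theta_{x_j}^{-1}\theta_{x_i}$.

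The map $\theta_{x_2}^{-1}\theta_{x_1}$ has a unique fixed point. If $\theta_{x_3}^{-1}\theta_{x_1}$ also fixed it, the three points would be collinear. So the commutator of these maps is a nonzero translation. Conjugating it by powers of the first map gives arbitrarily small translations. Hence the translations in $\mathcal G$ are dense.

**Two equations.** Let $[-r_0,r_0]$ contain the ranges of $a$ and $a+b$, and put $N=\|w\|_{[-r_0,r_0]}$. For each cube $A$, the definition of $L$ gives
$$u(z)=\frac{E[1_A\,w(a+bz)]}{E[1_Ab]}+\text{rem},\qquad w(e)=E[b\,u(g+\sigma e)\mid A]+\text{rem}.\tag{C.1}$$
Each remainder is a constant multiple of $L(u,w)$ at the corresponding ideal probe, plus an affine function with coefficients at most $CN$ in absolute value.

**Extension to large intervals.** Choose dyadic cubes with $\sup_{A_-}\sigma<\inf_{A_+}\sigma$. If $r_0$ is large, there is $\lambda<1$ such that $\theta_{x'}\theta_x^{-1}(e)$ lies between $0$ and $\lambda e$ for all $|e|\ge r_0$, $x\in A_-$ and $x'\in A_+$.

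Let $J\supset[-r_0,r_0]$, and let $\mathsf D$ be the supremum in (a), with $k_0$ large enough to admit $A_\pm$. For $e\in J$ with $|e|\ge r_0$, use the second equation of (C.1) with $A_-$ and then the first with $A_+$. All probes involved are among those defining $\mathsf D$, and
$$|w(e)|\le C\sup_{0\le t\le\lambda}|w(te)|+C(\mathsf D+|J|N).$$
After $O(\log|J|)$ iterations, and one more use of the first equation,
$$\|u\|_I+\|w\|_J\le C|J|^C(\mathsf D+N).\tag{C.2}$$

**A modulus of continuity.** Let $K\supset[-1,1]$ be a compact interval and $z_0\in K$. By density of the translations, some word in the generators of $\mathcal G$ has slope above $3$ and maps $z_0$ into $(-\frac12,\frac12)$.

Inserting the second equation of (C.1) for a cube $A'$ into the first for a cube $A$ writes $u$, up to remainders, as an average of $u\circ T/T'$ over the maps $T=\theta_{x'}^{-1}\theta_x$ with $x\in A$, $x'\in A'$. Iterate this along the word, using small cubes that contain the $x_i$. This gives
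$$u=\int\frac{u\circ T}{T'}\,d\mathsf p(T)+\text{rem}.$$
Here $\mathsf p$ is a probability measure on affine maps that have slopes in some interval $[2,\Lambda]$ and send a neighbourhood of $z_0$ into $[-1,1]$. The remainder is an affine function with coefficients $O(N)$, plus a bounded mixture of affine reparametrisations of $L(u,w)$.

Cover $K$ by finitely many such neighbourhoods. Let $\omega_u$ and $\omega_L$ be the moduli of continuity of $u$ on $K$ and of $L(u,w)$ on a sufficiently large $\mathcal I_k$. For small $t$,
$$\omega_u(t)\le\tfrac12\omega_u(\Lambda t)+C\omega_L(t)+CtN.$$
Iterating as long as $\Lambda^jt\le\sqrt t$ gives, for some $\gamma\in(0,\frac14]$,
$$\omega_u(t)\le C\omega_L(\sqrt t)+Ct^\gamma(N+\|u\|_K).\tag{C.3}$$
For $t$ bounded away from zero this is trivial.

**Proof of (a).** By (C.2) it suffices to show that $N\le C\|L(u,w)\|_{\mathcal I_{k_0}}$ for some $k_0$, since for large $r_1$ the supremum in (a) covers $\mathcal I_{k_0}$.

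Otherwise there are $(u_j,w_j)$ with $N=1$ and $\|L(u_j,w_j)\|_{\mathcal I_j}\le1/j$. They are locally bounded by (C.2), and locally equicontinuous by (C.3) and (C.1). A limit point $(u,w)$ has $N=1$ and $L(u,w)=0$. Hence $\Delta\Phi_{u,w}=0$ everywhere.

It follows that $u\circ T/T'-u$ is affine for the generators of $\mathcal G$, and so for all $T\in\mathcal G$. The dense translations force the distribution $u''$ to be constant. A map with $T'\ne1$ forces this constant to be zero. By the normalisation $u=0$, and then $w=0$. This contradicts $N=1$.

**Proof of (b).** By (a), $N+\|u\|_K\le C\|L(u,w)\|_{\mathcal I_k}$ for large $k$. The Hahn–Banach and Riesz theorems give $\nu_z$.

Put $t=|z-z'|$. By (C.3), the same theorems give a representing measure $\mu_{z,z'}$ with
$$\Big|\int v\,d\mu_{z,z'}\Big|\le C\omega_v(\sqrt t)+Ct^\gamma\|v\|_{\mathcal I_k}\quad\text{for all }v\in C(\mathcal I_k).$$
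For $\|s\|_2\le1$, the functions $v(\iota)=P\psi_\iota s$ are uniformly bounded and uniformly $\frac12$-Hölder. Hence $\|\psi_{\mu_{z,z'}}\|_2\le Ct^\gamma$. ∎

### C.3 Proof of Lemma 3.3

Let $H_0$ be the normalised version of $F_Z^{-1}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $h_{H_0}=\mathrm{id}+O^*(n^{-1/2})$ on $\mathcal Y_1$. By (2.2) and Lemma 3.1, $(H_0,Q)$ satisfies (2.3) with probability tending to one. So the selected pair $(H,\tilde Q)$ lies in $\mathcal Q_{M_0}^2$.

Let $h^\circ$ be $\tilde h$ with $\hat F$ replaced by $F_Z$. Then $\tilde h-h^\circ=O^*(n^{-1/2})$, and Lemma 3.1 gives
$$\max_{\Pi_1}|P(\Delta_{h^\circ}\tilde Q(p))[\pi]|=O_P(\kappa n^{-1/2}).\tag{C.4}$$
Put $u=h^\circ-\mathrm{id}$ and $w=\tilde Q\circ F-\mathrm{id}$. Both vanish at $0$ and $1$, and their third derivatives are $O^*(1)$. Direct substitution gives
$$\Delta_{\mathrm{id}+u}\tilde Q(p)(x,z)=\Delta\Phi_{u,w}(x,z)-\{w(a+b)-w(a)\}u(z).\tag{C.5}$$
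Let $\Omega=\sup_x|w(a+b)-w(a)|$.

**Consistency.** Fix a large compact interval $I_0$. The functions $h^\circ$ and $\tilde Q\circ F$ are bounded in $C^3$ on $I_0$ and on $\bigcup_x\theta_x(I_0)$, respectively, and their first derivatives are bounded below. Pass to a subsequence along which (C.4) tends to zero almost surely. Every $C^2$ limit point $(k,W)$ then satisfies
$$W(a+bz)=W(a)+\{W(a+b)-W(a)\}k(z)$$
for all $x$ and all $z\in I_0$. Differentiating twice gives $b\,v(a+bz)=k''(z)/k'(z)$, where $v=W''/W'$.

Choose $x,x'$ with $\lambda=b(x')/b(x)<1$. For large $I_0$ we have $\theta_{x'}(I_0)\subset\theta_x(I_0)$. So $\sup|v|\le\lambda\sup|v|$ on $\theta_x(I_0)$, and $v$ vanishes there. Hence $k''=0$, and $W$ is affine on $\bigcup_x\theta_x(I_0)$. By the normalisation $W=\mathrm{id}$. Thus $\Omega=o_P(1)$.

**Rate.** Let $J$ be $[-r_1,r_1]$ or $Q(\mathcal T)$, with $I$ as in Lemma 3.2(a). Put $N_J=\|u\|_I+\|w\|_J$ and $\rho=n^{-1/6}$. Let $\Lambda_J$ be the supremum of $|u'|$ and $|w'|$ over the $\rho$-neighbourhoods of $I$ and $J$, respectively. Quadratic interpolation at three points with spacing $\rho$ gives
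$$\Lambda_J\le CN_J/\rho+O^*(\rho^2).$$

Since $\tilde y_\tau$ is monotone in $\tau$, every level in $\mathcal T$ gives a curve in $\mathcal Y_1$. Every $z\in I$ has the form $g(x)+\sigma(x)e$ with $e\in J$, so it is within $O^*(\delta)$ of a grid point in $\mathcal Y_1$. Thus each ideal probe in Lemma 3.2(a) has its curve within $O^*(\delta)$ of that of a probe in $\Pi_1$. By (C.4) and (C.5),
$$N_J\le C|J|^C\{O_P(\kappa n^{-1/2})+O^*(\delta)\Lambda_J+\Omega N_J\}.$$

As $\delta/\rho=\kappa^{-3}$ and $\Omega=o_P(1)$, the terms containing $N_J$ can be absorbed when $J=[-r_1,r_1]$. This gives $\Omega=O^*(\kappa n^{-1/2})$. They can then be absorbed for $J=Q(\mathcal T)$ too, because $|J|=O^*(1)$. For this $J$,
$$N_J=O^*(\kappa n^{-1/2}),\qquad\Lambda_J=O^*(\kappa n^{-1/3}).$$
By its definition, $\mathcal Y_2$ lies within $O^*(\delta)$ of $I$, and each $\theta_x(\mathcal Y_2)$ lies within $O^*(\delta)$ of $J$. So these bounds cover all arguments used by $\Pi_2$.

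**Proof of (3.1).** By Bernstein's inequality, the increments of $\hat F-F_Z$ over intervals of length $t$ are uniformly $O^*(\sqrt{t/n}+1/n)$. Also
$$H(\hat F)-H(F_Z)=H'(F_Z)(\hat F-F_Z)+O^*(1/n).$$
Since $\sqrt{t/n}\le n^{-1/3}t+n^{-2/3}$, the function $\tilde u=\tilde h-\mathrm{id}$ satisfies
$$|\tilde u(z)-\tilde u(z')|\le B|z-z'|+O^*(n^{-2/3})$$
on $\mathcal Y_2$, with $B=O^*(\kappa n^{-1/3})$. Let $u^*$ be the function $z\mapsto\inf_{y\in\mathcal Y_2}\{\tilde u(y)+B|z-y|\}$, minus its affine interpolant at $0$ and $1$. This gives (3.1). Let $w^*$ be a $\Lambda_J$-Lipschitz extension of $w$ from the $\rho$-neighbourhood of $J$.

**Proof of (3.2) and (3.3).** Put
$$\phi_\pi=(\Delta_{\tilde h}\{\tilde Q(p)+\tilde Q'(p)V_0\})[\pi],\qquad\psi_\pi^\circ=(\Delta\{Q'(p)V_0\})[\pi],$$
both evaluated on the estimated curve $y_\pi$. We have $\tilde Q'(p)=Q'(p)(1+w'(a+bz))$. So $\phi_\pi$ and $\tilde\psi_\pi$ are uniformly within $O^*(\delta)$ of $\psi_\pi^\circ$. The function $\psi^\circ_\pi$ is determined by $\mathcal S_0$, and $P|\psi_\pi^\circ-\psi_\pi|=O^*(\delta)$. All these functions are $O^*(1)$. Hoeffding's inequality now gives the second half of (3.3).

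The function $\phi_\pi$ does not depend on $\mathcal S_4$, so Bernstein's inequality gives $(\mathbb P_4-P)(\phi_\pi-\psi_\pi)=O^*(\sqrt{\delta/n})$. Identity (C.5), with $\tilde u$ in place of $u$, gives
$$P\phi_\pi=L(u^*,w^*)(\pi)+O^*(\delta\kappa n^{-1/3}).$$
With Lemma 3.1, this proves (3.2).

Finally, for an arbitrary pair $(u,w)\in\mathcal C_1$, the integrand of $\tilde L$ is uniformly within $O^*(\delta)$ of that of $L$. The reduction to indicators in Section C.1 applies to these Lipschitz functions. It shows that replacing $\mathbb P_3$ by $P$ costs $O^*(n^{-1/2})$ uniformly. This proves the first half of (3.3). ∎

### C.4 Proof of Lemma 3.4

Duality will represent $\psi_z^*$ through functions $u,w$ that are merely continuous. The following lemma approximates such a representation by smooth ones.

**Lemma C.2.** *Assume (A1)–(A4) and let $u,w$ be continuous. Suppose that for almost every $x$ the function $e\mapsto b\,u(g+\sigma e)-w(e)$ is locally absolutely continuous, with a derivative $\chi(x,e)$ satisfying $E\chi(X,\varepsilon)^2<\infty$. Then $\chi(X,\varepsilon)$ is an $L^2(P)$ limit of functions $U(Z)-W(\varepsilon)$ with $U,W\in C_c^\infty$.*

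**Proof.** Write $\nabla_tv(e)=(v(e+t)-v(e))/t$ and $\mathrm{Av}_tv(e)=t^{-1}\int_e^{e+t}v$. Then
$$\nabla_{\sigma t}u(g+\sigma e)-\nabla_tw(e)=\mathrm{Av}_t\chi(x,e).\tag{C.6}$$

*A local bound.* The points $x$ at which the hypothesis holds with $\|\chi(x,\cdot)\|_f<\infty$ are dense. Choose $x_1,x_2,x_3$ of Section C.2 among them. For $T=\theta_{x_j}\theta_{x_i}^{-1}$, the function $w\circ T/T'-w$ has the derivative
$$\chi_T(e)=\chi(x_i,e)-\chi(x_j,Te).$$
So $w\circ T/T'-w$ has a locally square integrable derivative for every $T$ in the group generated by these maps. This group is $\theta_{x_1}\mathcal G\theta_{x_1}^{-1}$, and it contains a translation by some $t_0>0$. Fix a generator $T$ of slope $\lambda<1$, and move the origin of the error scale so that $Te=\lambda e$.

Rényi (1957) proved that, for every $\Lambda>1$, the map $t\mapsto\Lambda t\bmod1$ preserves a probability measure on $[0,1)$ whose density is bounded and bounded away from zero. Let $\mu$ be the corresponding measure for $\vartheta(e)=e/\lambda\bmod t_0$ on $[0,t_0)$. The finitely many branches of $\vartheta$ belong to the group. Hence $\nabla_tw-(\nabla_{t/\lambda}w)\circ\vartheta$ is bounded in $L^2(\mu)$ for $t\le1$, and
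$$\|\nabla_tw\|_{L^2(\mu)}\le\|\nabla_{t/\lambda}w\|_{L^2(\mu)}+C.$$
Iterate, and then translate by multiples of $t_0$. For every compact $K$ and $t\le1/2$,
$$\|\nabla_tw\|_{L^2(K)}\le C_K\log(1/t).\tag{C.7}$$

*The tails.* Put $\alpha'=3\alpha/4$ and $\varrho=\lambda^{\alpha'/2}$. By Lemma C.1(a), $|e|^{1+\alpha'}f(e)$ decreases in each tail beyond some $r_2$. Hence $\|v\circ T\|_f\le\varrho\|v\|_f$ whenever $v$ vanishes on $[-r_2,r_2]$. In particular $\chi_T\in L^2(f)$.

For a large integer $N$ put $r_N=N^{2/\alpha'}$. By (A4), $|\ell|\le\exp(CN^{8/9})$ on $[-r_N-1,r_N+1]$. For $t\le\exp(-N/2)$ it follows that
$$\|1_{[-r_N,r_N]}\mathrm{Av}_tv\|_f\le2\|v\|_f.\tag{C.8}$$
For such $t$ put $m(t,r)=\|1\{r\le|e|\le r_N\}\nabla_tw\|_f$. From $\nabla_tw=(\nabla_{\lambda t}w)\circ T-\mathrm{Av}_t\chi_T$ we obtain
$$m(t,r)\le\varrho\,m(\lambda t,\lambda r)+C\qquad(r\ge r_2/\lambda).\tag{C.9}$$
With (C.7), this gives $m(t,0)\le\varrho\,m(\lambda t,0)+C\log(1/t)$. Iterate this inequality. The remainder $\varrho^jm(\lambda^jt,0)$ tends to zero by (C.7), so $m(t,0)\le C\log(1/t)$ with $C$ independent of $N$.

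For fixed $c_2>0$, iterate (C.9) from $r=c_2r_N$ until $\lambda^j\asymp1/r_N$. At that point $\varrho^j\asymp1/N$. Altogether,
$$m(t,0)\le CN,\quad m(t,c_2r_N)\le C\qquad\text{for }\exp(-3N)\le t\le\exp(-N/2).\tag{C.10}$$

*Averaging over scales.* Choose $c_1,c_2>0$ such that, for large $N$, $|Z|\le c_1r_N$ implies $|\varepsilon|\le r_N$, and $|Z|>c_1r_N$ implies $|\varepsilon|\ge c_2r_N$. Define
$$U_N=\frac{1_{[-c_1r_N,c_1r_N]}}N\int_N^{2N}\nabla_{\exp(-s)}u\,ds,\qquad W_N=\frac{1_{[-r_N,r_N]}}N\int_N^{2N}\nabla_{\exp(-s)}w\,ds.$$
On $\{|Z|>c_1r_N\}$ the difference $U_N(Z)-W_N(\varepsilon)$ equals $-W_N(\varepsilon)$, which is bounded in $L^2$ there by (C.10). On the complement, (C.6) shows that it equals
$$\frac1N\int_N^{2N}\mathrm{Av}_{b\exp(-s)}\chi(X,\varepsilon)\,ds+\frac1N\Big(\int_{N-\log b}^{2N-\log b}-\int_N^{2N}\Big)\nabla_{\exp(-s)}w(\varepsilon)\,ds.$$
The first term is bounded in $L^2$ by (C.8). The second involves only values of $s$ within a fixed distance of $N$ or $2N$, so it is bounded in $L^2$ by (C.10).

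For a cube $A$ and $\phi\in C_c^\infty$, move the difference quotients onto $\phi$. This gives
$$E\Big[(U_N(Z)-W_N(\varepsilon))1_A\frac{\phi(\varepsilon)}{f(\varepsilon)}\Big]\to-E\Big[1_A\int\phi'(e)\{b\,u(g+\sigma e)-w(e)\}\,de\Big]=E\Big[\chi\,1_A\frac{\phi(\varepsilon)}{f(\varepsilon)}\Big].$$
These test functions span a dense subspace of $L^2(P)$. So $U_N(Z)-W_N(\varepsilon)\to\chi$ weakly. Each $U_N$ and $W_N$ is bounded and can be approximated in $L^2$ by $C_c^\infty$ functions. The weak and norm closures of a linear space coincide, which finishes the proof. ∎

**Proof of Lemma 3.4.** Under (3.4), $Z$ has the conditional distribution function $F(e_t)$, where
$$e_t=(\mathrm{id}-tw)\big(a_t+b_t(z+tu(z))\big).$$
Its density is positive and continuously differentiable in $t$. The score at $t$ is bounded by $C\{1+(1+|e_t|)|\ell(e_t)|\}$. Substitute $e=e_t$. By Lemma C.1(b) and dominated convergence, the Fisher information is finite and continuous. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6).

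In the coordinate $e=a+bz$, the score at zero is $s=\partial_eS-\ell S$, where
$$S(x,z)=-\Phi_{u,w}(x,z)+a_1(x)+b_1(x)z.\tag{C.11}$$
For any $s\in L^2(P)$ with $E[s\mid X]=0$, define $S(x,z)=E[s1\{Z\le z\}\mid X=x]/f(a+bz)$. For scores this agrees with (C.11). The definition of $\psi_\iota$ gives
$$P\psi_\iota s=P(\Delta S)[\iota],\tag{C.12}$$
and (3.5) follows.

Now let $s=\psi^*_{z_0}$ for some $z_0$. Then $E[s\mid X]=0$. Since $s$ has least norm, it is orthogonal to $\psi_\nu$ for every measure $\nu$ on $\mathcal I_k$ that annihilates the range of $L$. By the Hahn–Banach theorem there are $(u_k,w_k)\in\mathcal C$ with
$$|L(u_k,w_k)(\iota)+P\psi_\iota s|\le1/k\quad\text{on }\mathcal I_k.$$
By Lemma 3.2(a) they converge locally uniformly to some $(u,w)\in\mathcal C$. By (C.12), $P(\Delta(S+\Phi_{u,w}))[\iota]=0$ for all $\iota$. The cubes generate the Borel sets and $S$ is continuous in $z$. Hence (C.11) holds for almost every $x$, with $a_1,b_1\in L^2(P_X)$.

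By Lemma C.1(c), $\partial_eS\in L^2(P)$. So Lemma C.2 applies with $\chi=\partial_eS-\sigma b_1$. Take antiderivatives of the approximating functions $U,W$, and subtract affine functions to obtain pairs in $\mathcal C$. Then choose smooth coefficients in place of $a_1,b_1$ that also compensate, in $L^2(P_X)$, for the subtracted parts.

This yields submodels (3.4) whose functions $S_j$ satisfy $\partial_eS_j\to\partial_eS$ in $L^2(P)$ and $S_j|_{e=0}\to S|_{e=0}$ in $L^2(P_X)$. By Lemma C.1(b), their scores $\partial_eS_j-\ell S_j$ converge to $s$ in $L^2(P)$. ∎
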